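# Sharp Dimension-Free Bounds for the Conditional Error Probability in NN-Pattern Discrimination of Gaussian Patterns under an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L_n$ be the error probability of the nearest neighbour rule given $n$ iid training samples, and let $R_n=EL_n$. Suppose that the pattern lies in a separable Banach space and has a density $f$ with respect to a Gaussian measure, with prescribed bounds on all moments of $f$ and $1/f$. The conditional law of the label is arbitrary. We show that the worst case over all dimensions, covariances and norms is
$$\sup \operatorname{Var}L_n=n^{-1/2+o(1)},\qquad \sup P(|L_n-R_n|>\varepsilon)=n^{-2+o(1)}\quad(0<\varepsilon<1/4),$$
and we find the exponent for the intermediate deviations. Under the same assumption, $L_n-R_n=o(n^{-a})$ a.s. for every $a<1/4$. Thus convergence of $R_n$ to the Cover–Hart limit is sufficient and necessary for a.s. convergence of $L_n$ to that limit. This is false for general nonatomic distributions on Hilbert space. The main tool is a hypercontractive inequality which replaces Stone's cone lemma.

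## § 1 Introduction and Results

Let $(\mathscr X,\|\cdot\|)$ be a separable Banach space, and let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be iid in $\{0,1\}\times\mathscr X$. Write $Q$ for the law of $X$, and $\eta(x)\triangleq P(\theta=1\mid X=x)$. Let $V_{nj}$ be the set of points whose nearest neighbour among $X_1,\dots,X_n$ is $X_j$, ties going to the lowest index. The NN rule gives the label $\theta_n'=\theta_j$ to $X\in V_{nj}$. Put
$$L_n\triangleq P(\theta_n'\ne\theta\mid \theta_1,X_1,\dots,\theta_n,X_n),\quad R_n\triangleq EL_n,\quad R\triangleq 2E[\eta(X)(1-\eta(X))].\tag{1}$$

Cover and Hart [1] proved $R_n\to R$ when $\eta$ is a.e. continuous, and Devroye [2] removed this condition in $R^d$. The error of the rule actually in use, however, is $L_n$. In $R^d$, Wagner [3] proved its a.s. convergence under regularity conditions, and Fritz [4] and Bai [5] obtained exponential bounds. Chen and Kong [6] showed that only the atoms of $Q$ can prevent $L_n\to R$ in probability.

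The known bounds depend on $d$. Their usual source is Stone's cone lemma [7], whose constant grows exponentially with $d$. The metric space results of Kumari and Pestov [8] need σ-finite Nagata dimension, which no infinite-dimensional Banach space has. The obstacle is real: in high dimension some training points, called hubs, are nearest to a large share of all patterns [9, 10].

This paper determines how much hubs can disturb $L_n$ for Gaussian patterns, under every norm. We assume
$$Q(dx)=f(x)\mu(dx),\qquad \int(f^q+f^{-q})\,d\mu\le M_q,\quad q=1,2,\dots,\tag{2}$$
where $\mu$ is a Gaussian measure on $\mathscr X$ other than a point mass, and $2\le M_q<\infty$. For fixed $M=(M_q)$, let $\mathscr P_M$ consist of all choices of space, norm, $\mu$, $f$ and $\eta$ satisfying (2). For suitable $M$ this includes:

* Gaussian $X$ with any Borel $\eta$;
* two Gaussian populations with common covariance and bounded Mahalanobis distance;
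* two diffusions with unit volatility and bounded drifts, compared in the norm of $C[0,1]$.

The last two cases follow from the formulas of Cameron–Martin and Girsanov. Define
$$\tau(a)\triangleq(\sqrt3-\sqrt{2a})^2-1.$$
Thus $\tau(0)=2$, and $\tau(a)>0$ for $0\le a<2-\sqrt3=0.267\ldots$

**Theorem 1.** Fix $M$, $0\le a<1/4$ and $0<\varepsilon<1/4$. As $n\to\infty$,
$$\sup_{\mathscr P_M}\operatorname{Var}L_n=n^{-1/2+o(1)},\tag{3}$$
$$\sup_{\mathscr P_M}P(|L_n-R_n|>\varepsilon n^{-a})=n^{-\tau(a)+o(1)}.\tag{4}$$
Both exponents are attained by standard Gaussian patterns in Euclidean spaces whose dimension grows with $n$.

So no norm is worse than the Euclidean one. Uniformly in the dimension, the exponential bounds of [4, 5] are replaced by the power $n^{-2}$. I know of no earlier bound on $L_n-R_n$ for this rule that is uniform in the dimension and the norm.

**Theorem 2.** Under (2), almost surely,
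$$n^a(L_n-R_n)\to0\quad(a<1/4),\qquad n^a\max_{j\le n}Q(V_{nj})\to0\quad(a<2-\sqrt3).$$

Since the $L_n$ are bounded, this and [1] give

**Corollary 1.** Under (2), a sufficient and necessary condition for $L_n\to R$ a.s. is $R_n\to R$. It holds whenever $\eta$ is continuous $Q$-a.e.

The condition is not automatic, because the density theorem can fail for Gaussian measures [11, 12]. See [13] for a characterization of its validity in Hilbert space. Nor can (2) be replaced by the absence of atoms:

**Proposition 1.** There is a nonatomic $Q$ on $\ell^2$ such that, for $\eta\equiv1/4$, we have $R_n=R=3/8$ for all $n$, but $\limsup L_n=3/4$ a.s.

Theorems 1 and 2 rest on a geometric inequality. For a probability measure $\nu$ on $\mathscr X$ put
$$U_\nu(x,y)\triangleq\nu\{z:\|z-x\|\le\|y-x\|\},\qquad h_{\nu,t}(y)\triangleq\nu\{x:U_\nu(x,y)<t\}.\tag{5}$$
Thus $h_{\nu,t}(y)$ is the mass of the patterns that have $y$ within their nearest fraction $t$ of the population. In $R^d$, Stone's argument bounds it by $c_d\,t$ for nonatomic $\nu$. Györfi, Pestov, Walk and Weiss [14] base a theory of NN regression on the $L^p$ norms of $h_{\nu,t}/t$, and ask how to control them for functional data.

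**Theorem 3.** For every Gaussian measure $\mu$ on a separable Banach space, every $p\ge1$ and every $0<t\le e^{-2}$,
$$\|h_{\mu,t}\|_{L^p(\mu)}\le 32\,\log^2(1/t)\;t^{3/(p+2)}.\tag{6}$$
For no $p$ can the exponent $3/(p+2)$ be increased.

The proof differentiates along a curve of exponents, a method due to Gross [15] and applied to Hamilton–Jacobi equations in [16]. It also uses the improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [17]. The new step is their application to the kernel in Lemma 3.

## § 2 Proof of the Theorems

We begin with notation and three known facts. Let $\gamma$ be the standard Gaussian measure on $R^d$, and $|\cdot|$ the Euclidean norm. For a probability measure $\nu=e^g\gamma$ write $D(\nu)\triangleq\int g\,d\nu$ and $I(\nu)\triangleq\int|\nabla g|^2d\nu$.

1° Marginals of log-concave functions are log-concave (Prékopa; see [18]).

2° $D(\nu)\le\frac12I(\nu)$ [15]. Consequently $\int e^\phi d\gamma\le e^{L^2/2}$ if $\phi$ is $L$-Lipschitz with $\gamma$-mean zero.

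3° If $g$ is smooth, even and concave, then $D(\nu)\le\frac14I(\nu)$. Indeed $\nu$ is centred, and by [18] it satisfies $\operatorname{Var}_\nu\phi\le\int|\nabla\phi|^2d\nu$ for all smooth $\phi$. Theorem 1 of [17] gives $D\le I/4$ for every $\nu$ with these two properties.

A *body* will mean a compact convex set $K=-K$ in $R^d$ with nonempty interior. Put $\psi_K(x)\triangleq-\log\gamma(x+K)$. In Lemmas 1–3, $K'$ is a body, $K\supset K'$ is a body or $R^d$, and
$$\Delta\triangleq\psi_{K'}-\psi_K\ge0.$$

**Lemma 1.** The function $\psi_K$ is smooth and even, and $0\le\nabla^2\psi_K\le \mathrm{Id}$. Moreover $|\nabla\Delta|^2\le2\Delta$.

**Proof.** Let $\gamma_{x,K}$ be $\gamma$ conditioned on $x+K$. Differentiate $\int_Ke^{-|x+w|^2/2}dw$ in $x$. This shows that $\nabla\psi_K(x)$ is the mean of $\gamma_{x,K}$, and that $\mathrm{Id}-\nabla^2\psi_K(x)$ is its covariance. Convexity of $\psi_K$ follows from 1°.

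For $v\in R^d$, Jensen's inequality, a change of variables and convexity give
$$\langle v,\nabla\psi_{K'}(x)\rangle-\Delta(x)\le\log\!\int e^{\langle v,y\rangle}\gamma_{x,K}(dy)=\frac{|v|^2}2+\psi_K(x)-\psi_K(x-v)\le\frac{|v|^2}2+\langle v,\nabla\psi_K(x)\rangle.$$
Take $v=\nabla\Delta(x)$. Lemma 1 is proved.

In particular $0\le\psi_K(x)\le\psi_K(0)+|x|^2/2$ and $|\nabla\psi_K(x)|\le|x|$.

**Lemma 2.** For every real $\beta<1$,
$$\log\int e^{\beta\Delta}d\gamma\le\frac{\beta}{1-\beta}\int\Delta\,d\gamma.\tag{7}$$

**Proof.** This is the Herbst argument in the form of [19]. The left side, $\Lambda(\beta)$, is finite and smooth for $\beta<1$. Apply 2° to the measure proportional to $e^{\beta\Delta}\gamma$ and use Lemma 1. We get $\beta\Lambda'-\Lambda\le\beta^2\Lambda'$. Hence $(1-\beta)\Lambda(\beta)/\beta$ is nonincreasing. Its limit at $0$ is $\int\Delta\,d\gamma$, and (7) follows for both signs of $\beta$. Lemma 2 is proved.

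**Lemma 3.** For $0<\alpha<1$ put
$$H_\alpha(y)\triangleq\int_{y+K}e^{\alpha\psi_{K'}(x)}\gamma(dx).$$
If $0<\beta<1$, $p\ge1$ and $\alpha=3\beta/(p+2)$, then
$$\|H_\alpha\|_{L^p(\gamma)}\le\Big(\int e^{\beta\Delta}d\gamma\Big)^{3/(p+2)}.\tag{8}$$

**Proof.** If $K=R^d$, then $H_\alpha$ is the constant $\int e^{\alpha\Delta}d\gamma$, and (8) is Jensen's inequality. So let $K$ be a body, and write $\psi=\psi_{K'}$, $u=\log H_\alpha$. Then
$$H_\alpha(y)=(2\pi)^{-d/2}\int_K\exp\{\alpha\psi(y+w)-|y+w|^2/2\}\,dw.\tag{9}$$
By Lemma 1 the exponent is concave in $(y,w)$. So $u$ is concave in $y$ by 1°. It is also even and smooth.

Locally uniformly in $\alpha$, the function $H_\alpha$ is bounded, and $|u|$, $|\partial_\alpha u|$, $|\nabla u|^2$ are $O(1+|y|^2)$. This justifies the differentiations under the integral below.

Let $\pi_y$ be the probability measure with density $1_{y+K}\,e^{\alpha\psi}/H_\alpha(y)$ with respect to $\gamma$. Its relative entropy is
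$$A(y)\triangleq D(\pi_y)=\alpha\,\partial_\alpha u(y)-u(y).\tag{10}$$
Differentiating (9) in $y$ gives
$$\nabla u(y)=-\int T\,d\pi_y,\qquad T(x)\triangleq x-\alpha\nabla\psi(x).$$
By Lemma 1, $T$ is odd and 1-Lipschitz. Put $v=-\nabla u(y)$. The entropy inequality and 2° yield
$$|v|^2=\int\langle v,T\rangle\,d\pi_y\le A(y)+\log\int e^{\langle v,T\rangle}d\gamma\le A(y)+|v|^2/2.$$
Therefore
$$|\nabla u|^2\le2A.\tag{11}$$

Now let $p$ vary, with $\alpha=3\beta/(p+2)$, and define
$$F(p)\triangleq\frac1p\log\int H_\alpha^p\,d\gamma,\qquad \nu\triangleq e^{pu-pF}\gamma,\qquad B\triangleq D(\nu),\qquad \bar A\triangleq\int A\,d\nu.$$
Since $u$ is even and concave, 3° and (11) give
$$B\le\frac{p^2}4\int|\nabla u|^2d\nu\le\frac{p^2}2\bar A.\tag{12}$$
We have $\int u\,d\nu=F+B/p$ and $d\alpha/dp=-\alpha/(p+2)$. Hence, by (10),
$$F'=\frac B{p^2}-\frac{\alpha}{p+2}\int\partial_\alpha u\,d\nu=\frac B{p^2}-\frac{\bar A+F+B/p}{p+2}.$$
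Combining this with (12),
$$\frac d{dp}\big[(p+2)F\big]=\frac{2B}{p^2}-\bar A\le0.$$
So $(p+2)F(p)\le3F(1)$. Finally, by Fubini's theorem and $\psi_K\ge0$,
$$e^{F(1)}=\int e^{\beta\psi_{K'}-\psi_K}d\gamma\le\int e^{\beta\Delta}d\gamma.$$
Lemma 3 is proved.

The radius of the ball of mass $t$ changes with its centre. Allowing $K'\ne K$ in Lemma 3 lets us treat all radii with a short grid.

**Proof of (6).** First let $\mu=\gamma$, with any norm on $R^d$, and let $K$ be the unit ball. Put
$$\ell=\log(1/t),\qquad \beta=1-1/\ell,\qquad \alpha=3\beta/(p+2),\qquad J=\lceil4\ell^2\rceil.$$
The function $r\mapsto\int\psi_{rK}\,d\gamma$ decreases continuously from $\infty$ to $0$. So there are dilates $K_1\supset\dots\supset K_J$ of $K$ with $\int\psi_{K_j}d\gamma=j/\ell$. Put $K_0=R^d$ and $\psi_j=\psi_{K_j}$. By Lemma 2,
$$\int e^{\beta(\psi_j-\psi_{j-1})}d\gamma\le e,\qquad \gamma\{\psi_J<\ell\}\le e^{\ell}\int e^{-\psi_J}d\gamma\le e^{\ell-J/(2\ell)}\le t.\tag{13}$$

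Suppose $\psi_J(x)\ge\ell$, and let $j\ge 1$ be the first index with $\psi_j(x)\ge\ell$. Then $t^\alpha e^{\alpha\psi_j(x)}\ge1$ and $\gamma(x+K_{j-1})>t$. The latter shows that $U_\gamma(x,y)<t$ forces $x\in y+K_{j-1}$. Hence
$$h_{\gamma,t}(y)\le t+t^\alpha\sum_{j=1}^J\int_{y+K_{j-1}}e^{\alpha\psi_j}d\gamma.$$
Apply Lemma 3 to each pair $K_j\subset K_{j-1}$, and use (13) and $t^\beta=et$. We obtain
$$\|h_{\gamma,t}\|_{L^p(\gamma)}\le t+J(e^2t)^{3/(p+2)}\le32\,\ell^2\,t^{3/(p+2)}.$$

For general $\mu$ we may translate and assume it centred. A point mass is trivial. Otherwise $\mu$ is the law of a finite or a.s. convergent sum $\sum_i\xi_ie_i$, with iid standard normal $\xi_i$ and linearly independent $e_i$ [20]. The case already proved applies to each partial sum, with the norm $\|\sum_{i\le d}x_ie_i\|$ on $R^d$.

Let $X,Y,Z$ be independent copies of the sum, with partial sums $X^d,Y^d,Z^d$. Put
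$$U^d=P\big(\|Z^d-X^d\|\le\|Y^d-X^d\|\,\big|\,X,Y\big).$$
By Fatou's lemma, $\limsup_dU^d\le U_\mu(X,Y)$ a.s. Hence $1\{U_\mu(X,Y)<t\}\le\liminf_d1\{U^d<t\}$. Two more applications of Fatou's lemma, in $X$ and then in $Y$, give (6). Sharpness is proved after Lemma 7.

We now return to the distribution (2), and write $h_t\triangleq h_{Q,t}$.

**Lemma 4.** Under (2), $U_Q(x,X_1)$ is uniform on $[0,1]$ for $Q$-a.e. $x$. For each $p\ge1$, uniformly over $\mathscr P_M$,
$$E\,h_t(X_1)^p\le t^{3p/(p+2)-o(1)}\qquad(t\to0).\tag{14}$$

**Proof.** Let $x$ be in the support of $\mu$. The function $r\mapsto\mu\{z:\|z-x\|\le r\}$ is positive and log-concave on $(0,\infty)$, hence continuous there. Also $\mu\{x\}=0$. So all spheres about $x$ are null for $\mu$ and for $Q$. This proves the first assertion.

Fix an integer $q\ge2$ and put $\sigma=1-1/q$. By Hölder's inequality there is $C=C(q,M)$ such that, for all Borel sets $S$,
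$$Q(S)\le C\mu(S)^\sigma,\qquad \mu(S)\le CQ(S)^\sigma.$$
Thus $U_Q<t$ implies $U_\mu<t'\triangleq Ct^\sigma$, and so $h_t\le C\,h_{\mu,t'}^{\sigma}$. Another use of Hölder's inequality, taking $C\ge\|f\|_{L^q(\mu)}$, gives
$$\int h_t^p\,dQ\le C^{p+1}\Big(\int h_{\mu,t'}^p\,d\mu\Big)^\sigma.$$
Apply (6), and note that $q$ is arbitrary. Lemma 4 is proved.

Fix $t,m\in(0,1]$. Call $X_j$ *admissible for* $x$ if $U_Q(x,X_j)<t$ and $h_t(X_j)\le m$. Consider the rule which gives $x$ the label of its nearest admissible point, and the label $0$ if there is none. Let $\tilde L_n$ be its conditional error probability, and put
$$W_n\triangleq Q\{x:U_Q(x,X_j)\ge t\text{ for all }j\le n\},\qquad v_n\triangleq nE\,h_t(X_1)^2.$$

**Lemma 5.** Under (2) we have $EW_n\le e^{-nt}$, $\operatorname{Var}\tilde L_n\le v_n$, and
$$Q(V_{nj})\le h_t(X_j)+W_n,\tag{15}$$
$$|L_n-\tilde L_n|\le W_n+\sum_{j\le n}h_t(X_j)1\{h_t(X_j)>m\},\tag{16}$$
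$$P(|\tilde L_n-E\tilde L_n|>s)\le2\exp\Big(-\frac{s^2}{2v_n+2ms}\Big),\qquad s>0.\tag{17}$$

**Proof.** Lemma 4 gives $EW_n=(1-t)^n$. Outside the set measured by $W_n$, a point $x\in V_{nj}$ satisfies $U_Q(x,X_j)<t$. The two rules then agree at $x$ unless $h_t(X_j)>m$. This gives (15) and (16).

Let $\tilde L_n^{(j)}$ be the value of $\tilde L_n$ when the $j$th sample is deleted. Only points for which $X_j$ is admissible can change their label. So
$$|\tilde L_n-\tilde L_n^{(j)}|\le\min\{h_t(X_j),m\}.$$
Let $\mathscr F_j$ be generated by the first $j$ samples, and put $Y_j=E[\tilde L_n-\tilde L_n^{(j)}\mid\mathscr F_j]$. Since $\tilde L_n^{(j)}$ does not involve the $j$th sample,
$$\tilde L_n-E\tilde L_n=\sum_{j\le n}\big(Y_j-E[Y_j\mid\mathscr F_{j-1}]\big).$$
These martingale differences are bounded by $2m$, and their conditional variances are at most $E h_t(X_1)^2$. The variance bound follows, and (17) is the Bernstein–Freedman inequality [21]. Lemma 5 is proved.

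**Lemma 6.** Fix $\varepsilon>0$. Uniformly over $\mathscr P_M$, as $N\to\infty$, we have $\operatorname{Var}L_N\le N^{-1/2+o(1)}$ and
$$P\Big(\max_{N\le n\le2N}|L_n-R_n|>\varepsilon N^{-a}\Big)\le N^{-\tau(a)+o(1)},\qquad 0\le a<1/4,\tag{18}$$
$$P\Big(\max_{N\le n\le2N}\max_{j\le n}Q(V_{nj})>\varepsilon N^{-a}\Big)\le N^{-\tau(a)+o(1)},\qquad 0\le a<2-\sqrt3.\tag{19}$$

**Proof.** Take $t=(\log N)^2/N$. For $N\le n\le2N$, Lemmas 4 and 5 give
$$EW_n\le e^{-\log^2N},\qquad v_n\le N^{-1/2+o(1)}.$$
With $m=1$ the sum in (16) vanishes. Hence $\operatorname{Var}L_N\le2v_N+2EW_N\le N^{-1/2+o(1)}$.

Next take $m=N^{-a}/\log^2N$ and $s=\varepsilon N^{-a}/3$. Let $\Omega_N$ be the event that $h_t(X_j)>m$ for some $j\le2N$. For every fixed $p\ge1$, (14) gives
$$P(\Omega_N)\le2Nm^{-p}Eh_t(X_1)^p\le N^{1+ap-3p/(p+2)+o(1)}.$$
The supremum of $3p/(p+2)-ap$ is $(\sqrt3-\sqrt{2a})^2$. It is attained at $p=\sqrt{6/a}-2\ge1$ when $a>0$, and approached as $p\to\infty$ when $a=0$. Therefore
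$$P(\Omega_N)\le N^{-\tau(a)+o(1)}.$$
Also $P(W_n>s)\le e^{-\log^2N}/s$. Together with (15), these bounds prove (19).

Now let $a<1/4$. Taking expectations in (16),
$$|R_n-E\tilde L_n|\le EW_n+v_n/m\le N^{a-1/2+o(1)},$$
which is less than $s$ for large $N$. Outside $\Omega_N$ we have $|L_n-\tilde L_n|\le W_n$. The right side of (17) is at most $2e^{-c\log^2N}$ for large $N$, with $c=c(\varepsilon)>0$. A union bound over $n$ proves (18). Lemma 6 is proved.

For the lower bounds we let the dimension tend to infinity before the sample size, as in [9].

**Lemma 7.** Let $Q=\gamma$, with the Euclidean norm on $R^d$. For $p\ge1$, $0\le a<1/4$ and $0<b<1$, as $n\to\infty$,
$$\lim_{d\to\infty}E\,Q(V_{n1})^p\ge n^{-3p/(p+2)-o(1)},\tag{20}$$
$$\liminf_{d\to\infty}P\Big(\max_jQ(V_{nj})>bn^{-a}\Big)\ge n^{-\tau(a)-o(1)}.\tag{21}$$

**Proof.** The nearest neighbour of $X$ maximizes
$$\frac{\langle X,X_j\rangle}{\sqrt d}+\frac1{\sqrt2}\cdot\frac{d-|X_j|^2}{\sqrt{2d}}.$$
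Fix $n$ and let $d\to\infty$. Given the sample, the first terms form a centred Gaussian vector whose covariance $(\langle X_i,X_j\rangle/d)$ tends in probability to the identity. The variables $(d-|X_j|^2)/\sqrt{2d}$ converge in law to iid standard normals $G_j$. Thus $(Q(V_{nj}))_{j\le n}$ converges in law to $(w_j)_{j\le n}$, where
$$w_j\triangleq P\big(S_j=\max_iS_i\,\big|\,G_1,\dots,G_n\big),\qquad S_j\triangleq\xi_j+G_j/\sqrt2,$$
and the $\xi_j$ are further independent standard normals.

Fix a small $\delta>0$, and put
$$\rho_j\triangleq P\big(S_i\le(\sqrt3+\delta)\sqrt{\log n}\ \text{ for all }i\ne j\,\big|\,G_1,\dots,G_n\big).$$
This variable is independent of $G_j$. Since $\operatorname{Var}S_i=3/2$, we have $E\rho_j\to1$. Write $\bar\Phi$ for the standard normal tail. For $g>0$, the event $\{G_j>g\sqrt{2\log n}\}$ has probability $n^{-g^2+o(1)}$, and on it
$$w_j\ge\rho_j\,\bar\Phi\big((\sqrt3+\delta-g)\sqrt{\log n}\big).\tag{22}$$

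Take $g=\sqrt3\,p/(p+2)$. Then (22) gives
$$Ew_1^p\ge n^{-g^2-p(\sqrt3+\delta-g)^2/2-o(1)}.$$
Letting $\delta\to0$ proves (20).

Next take $g=\sqrt3-\sqrt{2a}+2\delta$, which exceeds $1$. Fix $b'\in(b,1)$. The events
$$\Big\{G_j>g\sqrt{2\log n}\ge\max_{i\ne j}G_i,\ \ \rho_j\ge b'\Big\},\qquad j\le n,$$
are disjoint, and each has probability $n^{-g^2+o(1)}$. On the $j$th of them, (22) gives
$$w_j\ge b'\,\bar\Phi\big((\sqrt{2a}-\delta)\sqrt{\log n}\big).$$
For large $n$ this exceeds $bn^{-a}$, both when $a=0$ and when $0<\delta<\sqrt{2a}$. So $P(\max_jw_j>bn^{-a})\ge n^{1-g^2+o(1)}$. Use the convergence in law and let $\delta\to0$. Lemma 7 is proved.

We can now finish all the proofs.

**Proof of Theorem 1.** The upper bounds are in Lemma 6. For the lower bounds take the setting of Lemma 7 with $\eta\equiv1/4$, which belongs to every $\mathscr P_M$. Then
$$L_n-R_n=\frac12\sum_{j\le n}\Big(\theta_j-\frac14\Big)Q(V_{nj}),$$
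and the labels are independent of the patterns. Hence
$$\operatorname{Var}L_n=\tfrac3{64}\,nE\,Q(V_{n1})^2,$$
and (20) with $p=2$ gives (3).

Condition on the patterns and on all labels except that of a largest cell. Then $L_n$ takes two values which differ by $\frac12\max_jQ(V_{nj})$, each with probability at least $1/4$. Thus
$$P(|L_n-R_n|>\varepsilon n^{-a})\ge\tfrac14P\Big(\max_jQ(V_{nj})>4\varepsilon n^{-a}\Big),$$
and (21) gives (4).

**Proof of Theorem 2.** It suffices to take $a\ge0$. In the stated ranges $\tau(a)>0$. So the bounds (18) and (19) are summable along $N=2^i$, and the Borel–Cantelli lemma applies.

**End of the proof of Theorem 3.** In the setting of Lemma 7 take $t=(\log n)^2/n$. By (15),
$$\|Q(V_{n1})\|_p\le\|h_{\gamma,t}\|_{L^p(\gamma)}+e^{-(\log^2n)/p}.$$
An exponent larger than $3/(p+2)$ in (6) would therefore contradict (20).

**Proof of Proposition 1.** Integers $N_i\ge2$ will be chosen below. Given them, take $\delta_i>0$ with $4\sum_{l>i}\delta_lN_l<\delta_i$. Let $u_i$ be iid uniform on $(0,1)$, and put $\omega_i=\lceil N_iu_i\rceil$. With orthonormal vectors $e_v$ indexed by finite words, define
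$$X\triangleq\sum_i\sqrt{\delta_i(N_i+\omega_i)}\;e_{\omega_1\cdots\omega_i}.$$
Its law is nonatomic. Since $\eta\equiv1/4$, we have $R_n=R=3/8$ and $L_n\le3/4$.

If $\omega$ and $\omega'$ first differ at place $i$, the squared distance between their points is $\sum_{l\ge i}\delta_l(2N_l+\omega_l+\omega_l')$. So the nearest neighbour of a pattern has the longest common prefix with it. Among the training points with that prefix, it has the smallest next letter.

Suppose $N_1,\dots,N_{i-1}$ are chosen. For each word of length $i-1$, call its *leader* at time $n$ the training point with that prefix and the smallest $u_i$. Let $A_n$ be the event that every such word has a leader and all leaders have label $1$. Then $P(A_n)\to4^{-N_1\cdots N_{i-1}}>0$. By the Hewitt–Savage law, $A_n$ occurs infinitely often a.s. Choose $n_i$ with
$$P\Big(\bigcup_{i\le n\le n_i}A_n\Big)\ge1-2^{-i},$$
and put $N_i=2^in_i^2$.

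With probability at least $1-2^{1-i}$, some $A_n$ with $i\le n\le n_i$ occurs and the first $n_i$ training points have distinct $i$th letters. At that time $n$, every pattern whose $i$th letter has not yet appeared has a leader as its nearest neighbour, and so gets label $1$. These patterns have mass at least $1-2^{-i}$. Hence $L_n\ge3/4-2^{-i}$. The Borel–Cantelli lemma completes the proof.
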